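# Convex envelopes of quadratic and polynomial functions over polytopes: sharp conditions for semidefinite formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex envelope of a quadratic function over a polytope with $t$ vertices is the value of a copositive problem of order $t$, which is a semidefinite problem when $t\le4$. We remove the restriction on $t$. Let the function have $n$ variables, and let its Hessian have $p$ positive and $q$ negative eigenvalues. Then the copositive cone can be replaced, for all polytopes, by the sum of the semidefinite and nonnegative cones if and only if $n\le3$, $p\le1$ or $q=0$. The proof extends Diananda's theorem from order four to rank four.

We also consider the class of polynomials of degree at most $d\ge2$ whose Hessian has at most $p\le n$ positive eigenvalues throughout a given full-dimensional polytope. One semidefinite problem, with the polynomial entering only the constant terms of the constraints, computes all their envelopes if and only if $p\le1$, or $d=2$ and $p\le3$. Finally, for each sufficiently large fixed $p$ and unrestricted dimension, semidefinite representations tailored to a single quadratic function have worst-case order $t^{\Theta(p)}$.

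KEYWORDS: convex envelopes, copositive matrices, inertia, semidefinite programming, spectrahedral shadows.

## 1 Introduction

Let $f$ be continuous on a compact set $X\subset\mathbb R^n$. Its convex envelope at a point $x_0$ of the convex hull of $X$ is

$$\mathrm{conv}_{f,X}(x_0)=\sup\{h(x_0):\ h\text{ affine},\ f-h\ge0\text{ on }X\}.\tag{1}$$

By duality, we also have

$$\mathrm{conv}_{f,X}(x_0)=\min\Big\{\sum_k\lambda_kf(x_k):\ x_k\in X,\ \lambda\ge0,\ \sum_k\lambda_k=1,\ \sum_k\lambda_kx_k=x_0\Big\}.\tag{2}$$

Any maximizer in (1) gives a supporting hyperplane of the envelope.

For a polytope with known vertices, Locatelli [16] wrote (1) as a copositive problem when $f$ is quadratic. He obtained a semidefinite problem when the polytope, or each maximal face on which $f$ is strictly convex, has at most four vertices. He obtained one also for bivariate polynomials whose Hessian has a negative eigenvalue throughout the interior and which are concave or strictly convex on each edge. He asked for more general conditions of this kind. The closest related results are the following.

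- *Bivariate functions.* Explicit envelopes and algorithms over polygons are given in [17]. For the bilinear term, nonconvex polygons are treated in [8].
- *Quadratic functions in low dimension.* Anstreicher and Burer [2] treat polytopes of dimension at most three by triangulating them, so that Diananda's theorem [5] on matrices of order at most four applies to each piece.
- *A single quadratic function.* By a theorem of Santana and Dey [20], its envelope over any polytope is second-order cone representable. The representation depends on the function and can be exponentially large.
- *Special copositive matrices.* Those with one positive or one negative eigenvalue are studied in [14]. Exactness of the doubly nonnegative relaxation over a simplex is studied in [7].
- *Impossibility results.* Scheiderer [21] showed that the polynomials of degree at most $d$ that are nonnegative on a full-dimensional polytope have no semidefinite representation if $n=2$, $d\ge6$, or if $n\ge3$, $d\ge4$. Bodirsky, Kummer and Thom [4] proved the same for copositive matrices of order at least five.

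In this paper we answer Locatelli's question by conditions that are both necessary and sufficient. Our first result says that a copositive matrix is a sum of a semidefinite and a nonnegative matrix unless it has at least three positive and at least two negative eigenvalues. It determines exactly the quadratic functions for which the standard semidefinite relaxation of the copositive problem is exact over all polytopes. In particular, the relaxation is exact for every polytope of dimension at most three. It is not smaller than the triangulated formulation of [2], but it uses only the list of vertices, and it gives valid underestimators in every dimension.

Our second result determines, in terms of degree and Hessian inertia, when one semidefinite formulation serves a whole class of polynomials. The main step is that bivariate cubics nonnegative on a polygon have no semidefinite representation. This lowers the degree in [21] from six to three, which is best possible. We also show that, when the formulation may be tailored to a quadratic function, the number of positive eigenvalues governs its worst-case size.

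Section 2 collects two known tools. Quadratic functions are treated in Section 3 and polynomials in Section 4. Section 5 lists some open questions.

## 2 Faces and semidefinite representations

Throughout, $P\subset\mathbb R^n$ is a polytope with vertices $v_1,\dots,v_t$. The first lemma is a version of the reduction to low-dimensional faces used in [13, 16]. A vertex counts as a face on which every function is strictly convex.

**Lemma 2.1** *Let $f$ be a polynomial whose Hessian has at most $p$ positive eigenvalues at each point of $P$, and let $h$ be affine. Then $f-h$ attains its minimum over $P$ in the convex hull of at most $p+1$ vertices. If $f$ is quadratic, these vertices can be taken in a face on which $f$ is strictly convex.*

*Proof.* For $\delta>0$, let $x_\delta$ minimize $f-h-\delta\|x\|^2$ over $P$, and let $F$ be the face containing $x_\delta$ in its relative interior. The Hessian of $f$ at $x_\delta$ is positive definite on the direction space of $F$, so $\dim F\le p$. By Carathéodory's theorem, $x_\delta$ lies in one of the convex hulls described. Their union is compact, and every limit point of $x_\delta$ as $\delta\to0$ minimizes $f-h$. □

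A *semidefinite representation of order $s$* of a set $K$ expresses it as $\{\pi(y):L(y)\succeq0\}$, where $\pi$ and $L$ are affine and $L(y)$ is symmetric of order $s$. Taking an affine section does not increase the order. The closure of a representable set is representable [9]. The next lemma is the factorization theorem of [10], in the semialgebraic form used in [6, 21].

**Lemma 2.2** *Let $K\ne\emptyset$ have a semidefinite representation of order $s$. Then there are positive semidefinite matrices $A(z)$ and $B(\varphi)$, of a common order at most $s+1$, such that*
$$\varphi(z)=\operatorname{tr}\big(A(z)B(\varphi)\big)$$
*for all $z\in K$ and all affine $\varphi$ nonnegative on $K$. The map $B$ can be taken semialgebraic.*

*Proof.* Restrict $y$ to the affine hull of the feasible set and remove the common kernel of the matrices $L(y)$. The inequality is then strictly feasible. By semidefinite duality, for each $\varphi$ there are $Z\succeq0$ and $\zeta\ge0$ with $\varphi(\pi(y))=\operatorname{tr}(L(y)Z)+\zeta$ identically in $y$. They can be chosen semialgebraically in $\varphi$ [3]. Take $B(\varphi)=\operatorname{diag}(Z,\zeta)$ and $A(z)=\operatorname{diag}(L(y),1)$, where $y$ is any feasible point with $\pi(y)=z$. □

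## 3 Convex envelopes of quadratic functions over polytopes

Let $\mathcal C_t$, $\mathcal P_t$ and $\mathcal N_t$ be the cones of copositive, positive semidefinite and entrywise nonnegative symmetric matrices of order $t$. The cone $\mathcal P_t+\mathcal N_t$ is closed and contained in $\mathcal C_t$. The two are equal exactly when $t\le4$ [5, 12].

Write a quadratic function as $g(x)=(1,x)^TG(1,x)$ with $G$ symmetric, and put
$$M(g)_{ij}=(1,v_i)^TG(1,v_j).$$
For $\lambda$ in the unit simplex, $g(\sum_i\lambda_iv_i)=\lambda^TM(g)\lambda$. Thus (1) becomes the copositive problem of [16],

$$\mathrm{conv}_{f,P}(x_0)=\sup\{h(x_0):\ M(f-h)\in\mathcal C_t\}.\tag{3}$$

We compare it with the semidefinite problem

$$\sup\{h(x_0):\ M(f-h)\in\mathcal P_t+\mathcal N_t\}.\tag{4}$$

The comparison rests on the following theorem. The case of one negative eigenvalue is a short application of the S-lemma. For two positive eigenvalues we use a finite analogue of the cosmological time function of Lorentzian geometry [1].

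**Theorem 3.1** *Let $M\in\mathcal C_t$ have at most two positive eigenvalues or at most one negative eigenvalue. Then $M\in\mathcal P_t+\mathcal N_t$. In particular, this holds for every copositive matrix of rank at most four.*

*Proof.* **At most one negative eigenvalue.** Write $M=U^TU-ww^T$. Copositivity gives $\|Ux\|\ge|w^Tx|$ for $x\ge0$. By the minimax theorem on the unit simplex and the unit ball, there are $\xi,\eta$ of norm at most one with
$$a=U^T\xi-w\ge0,\qquad b=U^T\eta+w\ge0.$$
If $x\in\mathbb R^t$ satisfies $x^TMx<0$, then $|w^Tx|>\|Ux\|$, and therefore $(a^Tx)(b^Tx)<0$. Hence $M\succeq0$ if $a=0$ or $b=0$. Otherwise $(a^Tx)(b^Tx)$ is positive at the all-ones vector. The S-lemma [18] then gives $\rho\ge0$ with $M-\rho(ab^T+ba^T)\succeq0$, as required.

**At most two positive eigenvalues.** We use induction on $t$, the case $t=1$ being clear.

*Step 1: reduction to strict copositivity.* Suppose that $Mx=0$ for some $x\ge0$ with $x_i>0$. Adding multiples of $x$ shows that $y^TMy\ge0$ whenever $y_j\ge0$ for all $j\ne i$, whatever the sign of $y_i$. If $M_{ii}=0$, row $i$ must vanish, and we delete it and apply induction. If $M_{ii}>0$, minimizing over $y_i$ shows that
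$$M'=M-Me_ie_i^TM/M_{ii}$$
is copositive. Its $i$-th row vanishes, and it has at most two positive eigenvalues because $M'\preceq M$. Induction again applies.

So assume that the kernel of $M$ contains no nonzero nonnegative vector. Write $M=U^TU-W^TW$, where $U$ has two rows. For $0<\varepsilon<1$, the matrix
$$(1-\varepsilon)M+\varepsilon U^TU=U^TU-(1-\varepsilon)W^TW$$
is strictly copositive. Indeed, a nonnegative zero of its quadratic form satisfies $Ux=0$ and $Wx=0$, hence $Mx=0$. Since $\mathcal P_t+\mathcal N_t$ is closed, we may assume that $M$ itself is strictly copositive. After a positive diagonal scaling, we may also assume that $M_{ii}=1$ for all $i$.

*Step 2: an order on the indices.* Let $a_i=(u_i,w_i)$ consist of the $i$-th columns of $U$ and $W$. For $z=(u,w)$ and $z'=(u',w')$, put
$$\langle z,z'\rangle=u^Tu'-w^Tw',\qquad u(z)=u.$$
Then $M_{ij}=\langle a_i,a_j\rangle$, and the following hold:

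(a) if $\langle z,z\rangle>0$, then $u(z)\ne0$;

(b) if $z$ is a nontrivial nonnegative combination of the $a_i$, then $\langle z,z\rangle>0$.

By (a) and (b), the planar vectors $u_i$ lie in an open half-plane. Choose their polar angles $\theta_i$ in an open interval of length $\pi$. By (b), $M_{ij}>-1$. If $M_{ij}<1$, the Gram matrix of $a_i,a_j$ is positive definite, so $u_i,u_j$ are independent by (a), and $\theta_i\ne\theta_j$.

Write $i\prec j$ if $M_{ij}<1$ and $\theta_i<\theta_j$. In that case put $\delta_{ij}=\arccos M_{ij}\in(0,\pi)$.

*Step 3: a reverse triangle inequality.* We claim that

$$i\prec j\prec k\quad\Longrightarrow\quad i\prec k\ \text{ and }\ \delta_{ik}\ge\delta_{ij}+\delta_{jk}.\tag{5}$$

Put $\alpha=\delta_{ij}$ and $\beta=\delta_{jk}$, and define $m,m'$ by
$$a_i=a_j\cos\alpha-m\sin\alpha,\qquad a_k=a_j\cos\beta+m'\sin\beta.$$
Then $\langle m,m\rangle=\langle m',m'\rangle=1$ and $\langle m,a_j\rangle=\langle m',a_j\rangle=0$. Both $\det(u_j,u(m))$ and $\det(u_j,u(m'))$ are positive, because $\theta_i<\theta_j<\theta_k$.

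Let $\kappa=\langle m,m'\rangle$. By (a), the form is not positive definite on any three-dimensional space. The Gram matrix of $a_j,m,m'$ therefore forces $|\kappa|\ge1$. The signs of the two determinants allow us to choose $s,s'>0$ and $\rho\in\mathbb R$ such that $z=sm-s'm'-\rho a_j$ has $u(z)=0$. By (a),
$$0\ge\langle z,z\rangle=s^2+s'^2-2ss'\kappa+\rho^2.$$
Thus $\kappa>0$, and so $\kappa\ge1$.

Now consider
$$z'=a_i\sin\beta+a_k\sin\alpha-a_j\sin(\alpha+\beta)=(m'-m)\sin\alpha\sin\beta.$$
We have $\langle z',z'\rangle=(2-2\kappa)\sin^2\alpha\sin^2\beta\le0$. If $\alpha+\beta\ge\pi$, this contradicts (b). Hence $\alpha+\beta<\pi$. Finally,
$$M_{ik}=\cos\alpha\cos\beta-\kappa\sin\alpha\sin\beta\le\cos(\alpha+\beta),$$
which proves (5).

*Step 4: the decomposition.* Define
$$\tau_j=\max\big(\{0\}\cup\{\delta_{ij}:i\prec j\}\big)\in[0,\pi).$$
If $i\prec j$, then (5) gives $\delta_{ij}\le\tau_j-\tau_i<\pi$, so $\cos(\tau_i-\tau_j)\le M_{ij}$. If neither $i\prec j$ nor $j\prec i$, then $M_{ij}\ge1$ and the same inequality holds. The matrix with entries $\cos(\tau_i-\tau_j)$ is the Gram matrix of the vectors $(\cos\tau_i,\sin\tau_i)$. It is positive semidefinite, and subtracting it from $M$ leaves a nonnegative matrix. □

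We can now say exactly when the copositive cone may be replaced.

**Theorem 3.2** *Let $f$ be a quadratic function on $\mathbb R^n$ whose Hessian has $p$ positive and $q$ negative eigenvalues.*

*(i) If $n\le3$, or $p\le1$, or $q=0$, then (3) and (4) have the same feasible set for every polytope $P$. They therefore give the same values and supporting hyperplanes.*

*(ii) In every other case, there are an $n$-dimensional simplex $P$ and a point $x_0\in P$ at which the value of (4) is strictly smaller than $\mathrm{conv}_{f,P}(x_0)$.*

*Proof.* (i) The matrix $G$ of $f-h$ has order $n+1$. By interlacing, it has at most $p+1$ positive and at most $q+1$ negative eigenvalues. The same bounds hold for $M(f-h)$, whose rank is at most $n+1$. Apply Theorem 3.1.

(ii) Here $n\ge4$, $p\ge2$ and $q\ge1$. Choose a four-dimensional subspace $E$, spanned by eigenvectors, on which the numbers of positive, negative and zero eigenvalues are
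$$(3,1,0),\qquad(2,1,1)\qquad\text{or}\qquad(2,2,0).$$

Let $H$ be the Horn matrix, the circulant with first row $(1,-1,1,1,-1)$. It lies in $\mathcal C_5$ but not in $\mathcal P_5+\mathcal N_5$ [12]. Its eigenvalues are $1$, $1+\sqrt5$ (twice) and $1-\sqrt5$ (twice). Thus $H^{-1}$ has trace zero and, being circulant, has zero diagonal.

For small $\varepsilon>0$, the matrix $H_\varepsilon=H+\varepsilon I$ has the same inertia, is copositive, and is still outside $\mathcal P_5+\mathcal N_5$. The diagonal of $H_\varepsilon^{-1}=H^{-1}-\varepsilon H^{-2}+O(\varepsilon^2)$ is negative, while the sum of all its entries is $5/(1+\varepsilon)$. Hence $c^TH_\varepsilon^{-1}c$ takes negative, zero and positive values as $c$ ranges over positive vectors. The hyperplane $c^\perp$ is the $H_\varepsilon$-orthogonal complement of $H_\varepsilon^{-1}c$. In these three cases, the inertia of $H_\varepsilon$ on $c^\perp$ is therefore $(3,1,0)$, $(2,1,1)$ and $(2,2,0)$, respectively.

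Choose $c>0$ to match the inertia on $E$. By Sylvester's law, an affine bijection from $\{\mu:c^T\mu=1\}$ onto $E$ carries $\mu^TH_\varepsilon\mu$ to $f-h_0$, for some affine $h_0$. Let $S$ be the image of the simplex $\{\mu\ge0:c^T\mu=1\}$. For $S$, the matrix $M(f-h_0)$ is a positive diagonal scaling of $H_\varepsilon$. So $h_0$ is feasible in (3) but not in (4).

Identify affine functions on $E$ with their five values at the vertices of $S$. The feasible set of (4) is nonempty, closed and convex, and decreasing these values preserves feasibility. A vector strictly separating $h_0$ from this set is therefore nonnegative. After normalization it represents evaluation at a point $x_0\in S$. At this point the value of (4) is smaller than $h_0(x_0)\le\mathrm{conv}_{f,S}(x_0)$.

Finally, let $P$ be an $n$-dimensional simplex with $S$ as a face. By (2), the envelope at $x_0$ is unchanged. The value of (4) does not increase, since membership in $\mathcal P+\mathcal N$ passes to principal submatrices. □

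The first part of the next corollary removes the triangulation from the result of [2]. The second removes the four-vertex hypothesis from Corollary 3.1 of [16]; it uses only the elementary case $q=0$.

**Corollary 3.1** *(i) Let $n\le3$, and let $\hat V$ have columns $(1,v_i)$. The convex hull of $\{(1,x)(1,x)^T:x\in P\}$ equals*
$$\Big\{\hat VX\hat V^T:\ X\in\mathcal P_t\cap\mathcal N_t,\ \sum_{i,j}X_{ij}=1\Big\}.$$

*(ii) For any $n$, any quadratic $f$ and any affine $h$, we have $f-h\ge0$ on $P$ if and only if, for every maximal face $F$ on which $f$ is strictly convex, the principal submatrix of $M(f-h)$ indexed by the vertices of $F$ lies in $\mathcal P+\mathcal N$.*

*Proof.* (i) Taking $X=\lambda\lambda^T$ gives one inclusion. A linear inequality valid for the convex hull, which is compact, is a quadratic function $g\ge0$ on $P$. By Theorem 3.1, $M(g)\in\mathcal P_t+\mathcal N_t$. So $\operatorname{tr}(M(g)X)\ge0$ for every $X$ in the statement, which gives the other inclusion.

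(ii) Use Lemma 2.1, and apply Theorem 3.2(i) in the affine hull of each $F$. □

Outside the cases of Theorem 3.2(i), one can tailor the representation to $f$. The upper bound below is the disjunctive construction behind [20], with the pieces counted by Lemma 2.1. The lower bound shows that the exponent must grow linearly with $p$ in every semidefinite representation. It uses two published results.

- (Grigoriev [11], Schoenebeck [22].) There are $c_0,C_0>0$ such that, for every large $m$, some unsatisfiable system of at most $C_0m$ parity equations, each involving three of $m$ Boolean variables, has the following property. The nonnegative function $\Phi=(\text{number of violated equations})-1$ is not a sum of squares of polynomials of degree at most $c_0m$ on $\{0,1\}^m$.
- (Lee, Raghavendra and Steurer [15].) Let $\Phi\ge0$ on $\{0,1\}^m$, and let $D$ be least such that $\Phi$ is a sum of squares of polynomials of degree at most $D/2$ there. For $N\ge2m$, consider the matrix $(\Phi(z_S))$, indexed by the $m$-subsets $S$ of $[N]=\{1,\dots,N\}$ and by $z\in\{0,1\}^N$. Every factorization of it as in Lemma 2.2 has order at least $C_\Phi(N/\log N)^{(D-2)/4}$, where $C_\Phi>0$.

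**Theorem 3.3** *(i) Fix $p$. If $f$ is quadratic with at most $p$ positive Hessian eigenvalues, then the epigraph of $\mathrm{conv}_{f,P}$ has a second-order cone representation, and hence a semidefinite one, of order $O(t^{p+1})$. The constant depends only on $p$.*

*(ii) There are constants $c,p_0>0$ such that, for $p\ge p_0$ and $t$ sufficiently large in terms of $p$, some such $f$ on a simplex with $t$ vertices requires order at least $t^{cp}$ in every semidefinite representation of this epigraph.*

*Proof.* (i) Let $T$ range over the sets of at most $p+1$ vertices on whose convex hull $f$ is convex. On that hull write $f(x)=\|R_Tx\|^2+g_T(x)$, where $R_T$ has at most $p$ rows and $g_T$ is affine. By Lemma 2.1 and (1), the envelope over $P$ equals the envelope over the union of these hulls. By (2) and convexity on each hull, its value at $x_0$ is
$$\begin{array}{ll}
\min&\displaystyle\sum_T\Big(\rho_T+\sum_{v\in T}\lambda_{T,v}\,g_T(v)\Big)\\[2mm]
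&\displaystyle\sum_{T,v}\lambda_{T,v}(1,v)=(1,x_0),\qquad\lambda\ge0,\quad\rho\ge0,\\[2mm]
&\displaystyle\Big\|\sum_{v\in T}\lambda_{T,v}R_Tv\Big\|^2\le\rho_T\sum_{v\in T}\lambda_{T,v}\qquad\forall\,T.
\end{array}$$

(ii) Put $m=\lfloor p/(4C_0)\rfloor$ and take the parity system above. Let $r\le C_0m$ be its number of equations, and put $N=\lfloor(t/r)^{1/3}\rfloor$. It suffices to work on the unit simplex with $rN^3$ vertices, since it is a face of the one with $t$ vertices.

Index the coordinates by pairs $(e,a)$, where $e$ is an equation and $a$ assigns a number $a_j\in[N]$ to each of the three variables $j$ of $e$. Put
$$\sigma_e=\sum_a\lambda_{e,a},\qquad\mu_{e,j}=\sum_aa_j\lambda_{e,a},$$
$$f(\lambda)=\sum_{e,e'}(\sigma_e-\sigma_{e'})^2+\sum_j\sum_{e,e'\ni j}(\mu_{e,j}-\mu_{e',j})^2+\sum_e\Big(\sigma_e^2-\sum_a\lambda_{e,a}^2\Big).$$
This is a positive semidefinite form in $4r$ linear functions, minus $\|\lambda\|^2$. It therefore has at most $4r\le p$ positive eigenvalues.

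Each of the three sums is nonnegative on the simplex. They all vanish exactly when, for some map $s:[m]\to[N]$, each block $e$ has mass $1/r$ concentrated at the restriction of $s$ to $e$. Call this point $\lambda^s$. By (2), the section of the epigraph at height zero is the convex hull $K$ of the points $\lambda^s$.

For $z\in\{0,1\}^N$, put
$$\varphi_z(\lambda)=-1+r\sum_{(e,a):\ (z_{a_j})_{j\in e}\text{ violates }e}\lambda_{e,a}.$$
Then $\varphi_z(\lambda^s)=\Phi(z_{s(1)},\dots,z_{s(m)})\ge0$, so $\varphi_z\ge0$ on $K$. Restricting to increasing maps $s$ gives the matrix $(\Phi(z_S))$. By Lemma 2.2 and the two results quoted, every representation of $K$ has order at least
$$C_\Phi(N/\log N)^{(c_0m-1)/2}-1.$$
If $c_0m>7$ and $t$ is large, this exceeds $t^{c_0m/7}$, which proves (ii). □

## 4 Convex envelopes of polynomial functions over polytopes

Let $P$ have dimension $n$. Denote by $\mathcal K(d,p)$ the class of polynomials of degree at most $d$ whose Hessian has at most $p$ positive eigenvalues at every point of $P$. A *uniform formulation* for this class is an affine symmetric-matrix-valued map $L(f,h,y)$ such that

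$$\mathrm{conv}_{f,P}(x_0)=\sup_{h,y}\{h(x_0):\ L(f,h,y)\succeq0\}\qquad\forall\,f\in\mathcal K(d,p),\ x_0\in P.\tag{6}$$

Here $h$ is affine and $y$ is a vector of auxiliary variables. Thus the coefficients of $f$ enter only the constant term of the constraint. The map $L$ may depend on $P$ in any way and may have any order.

Problem (4) has this form. So does the problem for bivariate polynomials in [16], once its constraint is imposed on every edge. The polynomials treated there belong to the case $n=2$, $p=1$.

To find the limits of uniform formulations we need two lemmas. The first is essentially the sum-of-squares criterion of [4]. We give a direct proof, which applies to every polytope.

**Lemma 4.1** *Let $Q\subset\mathbb R^k$ be a $k$-dimensional polytope. Suppose that the cone of polynomials of degree at most $d$ nonnegative on $Q$ has a semidefinite representation. Then there are $a_1,\dots,a_r\in\mathbb Q^k$ such that every polynomial of degree at most $d$ nonnegative on $\mathbb R^k_+$ is, on the open orthant, a sum of squares of linear combinations of $x^{a_1},\dots,x^{a_r}$.*

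*Proof.* Apply Lemma 2.2 to the functionals $\varphi_x(g)=g(x)$, $x\in Q$. It gives $g(x)=\|A(g)^{1/2}B(\varphi_x)^{1/2}\|_F^2$. So every $g$ in the cone is a sum of squares from a fixed finite-dimensional space $\mathcal U$ of semialgebraic functions on $Q$.

Choose faces $F_0\subset\dots\subset F_k=Q$ with $\dim F_j=j$. For $j=1,\dots,k$, let $x_j$ be an affine function that is nonnegative on $Q$ and vanishes there exactly on $F_{j-1}$. Pick $c_j\in F_j\setminus F_{j-1}$. The matrix $(x_i(c_j))$ is triangular with positive diagonal, so we may use the $x_j$ as coordinates. Then $Q\subset\mathbb R^k_+$. Moreover, the simplex with vertices $0,c_1,\dots,c_k$, and hence $Q$, contains every positive point for which $x_1$ and all the ratios $x_{j+1}/x_j$ are small enough.

Say that a property of $\sigma\in\mathbb R^k_{>0}$ holds *eventually* if it holds for all sufficiently small $\sigma_1$, then all sufficiently small $\sigma_2$ depending on $\sigma_1$, and so on. This defines a filter, along which we take limits. The filter is invariant under $\sigma\mapsto\sigma x$ for fixed $x>0$, where products and quotients of vectors are coordinatewise. In particular, $\sigma x\in Q$ eventually.

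A semialgebraic function $u$ on $Q$ is either eventually zero or satisfies $u(\sigma)/\sigma^a\to c\ne0$ for a unique $a\in\mathbb Q^k$. This follows by induction from Puiseux expansion in the last variable [3]: the leading exponent takes finitely many values, one of which occurs eventually, and the leading coefficient is semialgebraic in the other variables.

Functions with distinct exponents are linearly independent, so only finitely many exponents $a_1,\dots,a_r$ occur in $\mathcal U$. Choose $u_i\in\mathcal U$ with $u_i(\sigma)/\sigma^{a_i}\to1$. Successive cancellation of leading terms shows that the $u_i$, together with finitely many eventually zero functions, form a basis of $\mathcal U$. For each $x>0$,
$$b_\sigma(x):=\big(u_i(\sigma x)/\sigma^{a_i}\big)_{i=1}^r\ \longrightarrow\ b(x):=(x^{a_i})_{i=1}^r.$$

Let $g$ have degree at most $d$ and be nonnegative on the orthant. For each $\sigma$, the polynomial $x\mapsto g(x/\sigma)$ is nonnegative on $Q$, so it is a sum of squares from $\mathcal U$. Evaluating at $\sigma x$, we obtain matrices $G_\sigma\succeq0$ such that, for each fixed $x>0$, eventually
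$$g(x)=b_\sigma(x)^TG_\sigma b_\sigma(x).$$
Use this identity at $r$ points where the vectors $b(x)$ are independent. It shows that $\operatorname{tr}G_\sigma$ is eventually bounded. Any cluster point $G\succeq0$ then satisfies $g(x)=b(x)^TGb(x)$ for all $x>0$. □

The second lemma uses two disjoint real arcs whose complexifications meet. A cubic that is small on both arcs forces incompatible estimates at the complex intersection.

**Lemma 4.2** *For every two-dimensional polygon $Q$, the cone of polynomials of degree at most three nonnegative on $Q$ has no semidefinite representation.*

*Proof.* Put $\ell=1+x-y$ and, for $0<\varepsilon\le1$,
$$g_\varepsilon(x,y)=y\ell^2+2\varepsilon\ell+\varepsilon^2.$$
This cubic is nonnegative on $\mathbb R^2_+$. That is clear where $\ell\ge0$. Where $\ell<0$ we have $y>1$, so $g_\varepsilon\ge(\ell+\varepsilon)^2$.

Suppose that a representation exists, and let $\nu$ be a common denominator of the exponents in Lemma 4.1. Then

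$$g_\varepsilon(X^\nu,Y^\nu)=\sum_is_{\varepsilon,i}(X,Y)^2,\tag{7}$$

where the $s_{\varepsilon,i}$ are real Laurent polynomials supported on a fixed finite set. No negative exponent occurs, because the lowest-order terms in $X$, or in $Y$, cannot cancel in a sum of real squares. So all the $s_{\varepsilon,i}$ lie in a finite-dimensional space $\mathcal W$ of polynomials that does not depend on $\varepsilon$.

Let $\omega\in\mathbb C$ satisfy $\omega^\nu=-1$. The curve $\Gamma:\ Y^\nu=1+X^\nu$ is irreducible over $\mathbb C$, by Eisenstein's criterion at $X-\omega$. It contains $(\omega,0)$ and infinitely many positive real points. A polynomial vanishing at all these real points therefore vanishes at $(\omega,0)$. Since $\mathcal W$ is finite-dimensional, the functional $s\mapsto s(\omega,0)$ on $\mathcal W$ is a complex linear combination of finitely many evaluations at positive real points of $\Gamma$. At each of them, (7) equals $\varepsilon^2$. Hence
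$$\sum_i|s_{\varepsilon,i}(\omega,0)|^2=O(\varepsilon^2).$$

By Lagrange interpolation, the functional $s\mapsto\partial_Xs(\omega,0)$ on $\mathcal W$ is a linear combination of finitely many evaluations at real points $(X,0)$. At each of them, (7) equals $2\varepsilon(1+X^\nu)+\varepsilon^2$. Hence
$$\sum_i|\partial_Xs_{\varepsilon,i}(\omega,0)|^2=O(\varepsilon).$$

Now differentiate (7) with respect to $X$ at $(\omega,0)$. The left side has modulus $2\nu\varepsilon$. By the Cauchy–Schwarz inequality, the right side is $O(\varepsilon^{3/2})$. This is impossible for small $\varepsilon$. □

**Theorem 4.1** *Let $P\subset\mathbb R^n$ be any $n$-dimensional polytope, let $d\ge2$, and let $0\le p\le n$. The class $\mathcal K(d,p)$ has a uniform formulation if and only if*
$$p\le1,\qquad\text{or}\qquad d=2\ \text{ and }\ p\le3.$$
*In these cases there is one with $O(t^{p+1})$ blocks, each of order bounded in terms of $d$, whose feasible functions $h$ are exactly the affine underestimators of $f$ on $P$.*

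*Proof.* **Sufficiency.** By Lemma 2.1, it is enough to impose $f-h\ge0$ on the convex hull of every set of at most $p+1$ vertices. For $p=0$ these are linear inequalities. For $p=1$ each condition says that a univariate polynomial of degree at most $d$ is nonnegative on an interval. By the Markov–Lukács theorem (see [19]), this is a semidefinite condition on its coefficients. For $d=2$ and $p\le3$, each condition is copositivity of a principal submatrix of $M(f-h)$ of order at most four, and [5] applies.

**Necessity.** In the remaining cases, $\mathcal K(d,p)$ contains one of the following linear spaces $\mathcal K_0$:

- all polynomials of degree at most three in $x_1,x_2$, if $d\ge3$ and $p\ge2$;
- all polynomials of degree at most two in $x_1,\dots,x_4$, if $p\ge4$.

Let $Q$ be the projection of $P$ onto the corresponding coordinates. Suppose that (6) holds, and consider the representable set
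$$\mathcal D=\{f\in\mathcal K_0:\ \exists\,h,y\ \text{ with }\ L(f,h,y)\succeq0,\ \ h(v_i)\ge0\ \ \forall\,i\}.$$
By (6), every $f\in\mathcal D$ is nonnegative on $Q$. Conversely, let $f\in\mathcal K_0$ be positive on $Q$. The feasible $h$ form a convex set and $P$ is compact, so the minimax theorem gives
$$\sup_h\min_{x\in P}h(x)=\min_{x\in P}\mathrm{conv}_{f,P}(x)>0.$$
Thus $f\in\mathcal D$. The closure of $\mathcal D$ is therefore the cone of all members of $\mathcal K_0$ nonnegative on $Q$, and this cone is representable.

In the first case this contradicts Lemma 4.2. In the second case, Lemma 4.1 describes the quadratic functions nonnegative on $\mathbb R^4_+$ as those of the form $b(x)^TGb(x)$ with $G\succeq0$, for a fixed vector $b$ of monomials. Comparing coefficients gives a semidefinite representation of their cone, which is $\mathcal C_5$ after homogenization. By [4], no such representation exists. □

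The sufficiency part extends the polynomial result of [16] to every dimension and drops its assumption on the edges. The necessity part shows that, for uniform formulations, its assumption on the Hessian cannot be dropped in any degree $d\ge3$. The theorem does not exclude representations tailored to an individual polynomial.

Taking $p=n$ gives the following classification.

**Corollary 4.1** *Let $P\subset\mathbb R^n$ be a polytope of dimension $n\ge1$, and let $d\ge2$. The cone of polynomials of degree at most $d$ nonnegative on $P$ has a semidefinite representation if and only if $n=1$, or $d=2$ and $n\le3$.*

## 5 Conclusions and future research

The number $p$ of positive Hessian eigenvalues controls the semidefinite computation of convex envelopes over polytopes. For nonconvex quadratic functions of at least four variables, the standard relaxation of the copositive problem is exact over all polytopes precisely when $p\le1$. With at most three variables it is always exact. Uniform formulations exist up to $p=3$ in degree two, and up to $p=1$ in higher degree.

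Two questions remain open here. The first is the exact exponent in Theorem 3.3, which we have located only between $cp$ and $p+1$ for large $p$. The second is whether the gap between (3) and (4), suitably normalized, can be bounded in terms of the inertia alone.
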